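# Tight Bounds for Recursive Sparsest Cut on Every Generalized Dasgupta Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dasgupta's generalized objective for hierarchical clustering, an edge cut inside a cluster of size $r$ pays its weight times $f(r)$. Charikar and Chatziafratis proved that recursing on $\alpha$-approximate sparsest cuts gives an $O(c_f\,\alpha)$ approximation. Their parameter $c_f$ is large both when $f$ grows slowly and when it grows quickly.

We determine the worst-case ratio of this algorithm on weighted graphs, up to absolute constants, for every positive nondecreasing $f$, every number of vertices $n$ and every $\alpha\ge1$. The worst case ranges over all $\alpha$-approximate choices of cuts. For $\alpha=1$ our lower bounds hold under every tie-breaking rule.

With exact sparsest cuts and large $n$, the ratio is $\Theta(\log n/\log\log n)$ for logarithmic $f$, $\Theta(\log n)$ for squared-logarithmic $f$, $\Theta(p+1/p)$ for $f(x)=x^p$, and $\Theta(n)$ for $f(x)=2^x-1$. So the factor $\log n$ that Charikar and Chatziafratis removed for the linear cost cannot be removed in general, while their exponential dependence on $p$ can be made linear. The logarithmic lower bounds hold on cube-connected cycles with edge weights 1 and 3. They also apply to recursive minimum bisection and to Dasgupta's own heuristic for the generalized cost.

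## 1 Introduction

A hierarchical clustering of a graph $G=(V,E,w)$ with nonnegative weights is a rooted tree $T$ whose leaves are the vertices of $G$. We identify each node with the set of leaves below it and call this set a *cluster*. Weights represent similarity, so heavy edges should survive until the clusters are small. Dasgupta [Das16] expressed this through the objective

$$\mathrm{cost}_f(T)=\sum_{ij\in E} w_{ij}\, f\big(|\mathrm{leaves}(T[i\vee j])|\big), \tag{1}$$

where $T[i\vee j]$ is the smallest subtree containing $i$ and $j$. We write $OPT$ for the minimum of (1).

The standard choice is $f(x)=x$. The choice $f(x)=\log x$ also has an independent origin. On graphs with equal weighted degrees it gives a multiple of the *structural entropy* of Li and Pan [LP16], as computed in [PZF21, proof of Theorem 2.1].

The basic algorithm for (1) is Recursive Sparsest Cut (RSC). For $A\subseteq V$ with $|A|\ge2$, the *sparsity* of a cut $(S,A\setminus S)$ is $w(S,A\setminus S)/(|S|\,|A\setminus S|)$. Let $\sigma(A)$ be the least sparsity of a cut of $A$. An *$\alpha$-run* of RSC is a binary tree in which every non-singleton cluster $A$ is split by a cut of sparsity at most $\alpha\,\sigma(A)$. We study

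$$R_f(n,\alpha)=\sup\ \frac{\mathrm{cost}_f(T)}{OPT},$$

where the supremum is over all $\alpha$-runs $T$ on graphs with at most $n$ vertices and positive total weight.

Throughout, $f$ is nondecreasing and $f(2)>0$. Only its values at the integers $2,3,\dots$ enter (1). We therefore set $f(x)=0$ for $x<2$ and $f(x)=f(\lfloor x\rfloor)$ for $x\geq 2$. Logarithms are in base 2.

### 1.1 Related Work

For the linear cost, Dasgupta [Das16] proved that RSC has ratio $O(\alpha\log n)$. For general $f$ he proposed a modified rule, which splits $A$ by a set $S$ minimizing

$$\frac{w(S,A\setminus S)}{\min\{f(|S|),f(|A\setminus S|)\}}\qquad\text{subject to}\qquad \tfrac13|A|\le|S|\le\tfrac23|A|. \tag{2}$$

He proved the same guarantee for this rule whenever $f(3x)=O(f(x))$.

Charikar and Chatziafratis [CC17] and Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu [CKMM19] improved the bound for the linear cost to $O(\alpha)$. One can take $\alpha=O(\sqrt{\log n})$ in polynomial time [ARV09]. Roy and Pokutta [RP17] treated both the linear and the generalized cost by linear programming.

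The work closest to ours is the general bound of [CC17]:

$$R_f(n,\alpha)=O(c_f\,\alpha),\qquad c_f=\max_{2\le r\le n}\frac{f(r)}{f(\lfloor r/2\rfloor)-f(\lfloor r/4\rfloor)} .$$

Their Remark 1 points out two cases in which it is weak. For logarithmic $f$ it only recovers $O(\alpha\log n)$, and for exponential $f$ they suggest that RSC may be the wrong strategy. Their charging argument has since been adapted to other objectives [TA26, SD26]. We know of no earlier improvement of the dependence on $f$, and of no matching lower bound.

Recursive bisection was studied for flat partitioning by Simon and Teng [ST97]. Our main examples are built from the cube-connected cycles of Preparata and Vuillemin [PV81], whose unweighted bisection width is known (see [BLMSY01]). They are finite lamplighter graphs, and the clusters of our cheap tree are the usual Følner sets of the lamplighter group (see [KV83]).

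### 1.2 Our results and structure of the paper

For an integer $r\ge2$, define

$$\lambda(r)=\max\{k\in\mathbb Z_{\ge0}: f(r/2^k)\ge f(r)/2\},\qquad \Psi(r)=\sum_{j\ge1}\frac{f(\min\{2^j,r\})}{j(j+1)} .$$

Thus $\lambda(r)$ counts how often a cluster of size $r$ can be halved before the price of cutting an edge drops below half. The number $\Psi(r)$ is a weighted average of $f$ that favors small sizes. The ratio of RSC is governed by two quantities:

$$\mathrm{steep}(r)=\frac{r\,f(r)}{\sum_{t=2}^r f(t)},\qquad \mathrm{flat}(r)=\min\Big\{\lambda(r),\ \frac{f(r)}{\Psi(r)}\Big\}.$$

**Theorem 1.1.** *For every nondecreasing $f$ with $f(2)>0$, every $n\ge2$ and every $\alpha\ge1$, let*

$$\Gamma=\max_{2\le r\le n}\ \min\Big\{\alpha\cdot\max\{\mathrm{steep}(r),\mathrm{flat}(r)\},\ \frac{f(r)}{f(2)}\Big\}.$$

*Then $\Gamma/1344\le R_f(n,\alpha)\le 227\,\Gamma$. For $\alpha=1$ there is a graph on which every run meets the lower bound.*

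We have not optimized the constants. Some special cases follow. In the two rows with powers, $n$ is assumed large in terms of $p$ and $\alpha$.

| $f(x)$ | Bound of [CC17] | $R_f(n,\alpha)$ |
|---|---|---|
| $\log x$ or $\log(1+x)$ | $O(\alpha\log n)$ | $\Theta(\min\{\alpha\log n/\log\log n,\ \log n\})$ |
| $\log^2(1+x)$ | $O(\alpha\log n)$ | $\Theta(\min\{\alpha\log n,\ \log^2 n\})$ |
| $x^p$, $0<p\le1$ | $O(\alpha/p)$ | $\Theta(\alpha/p)$ |
| $x^p$, $p\ge1$ | $\alpha\, 2^{O(p)}$ | $\Theta(\alpha p)$ |
| $2^x-1$ | $\alpha\, 2^{O(n)}$ | $\Theta(\min\{\alpha n,\ 2^n\})$ |

For logarithmic $f$, *every* tree is an $O(\log n)$ approximation, since each edge pays between $f(2)$ and $f(n)$. The first row says that solving Sparsest Cut exactly at every step improves this guarantee by only a factor $\Theta(\log\log n)$. The second row shows that the bound of [CC17] is tight for a squared logarithm when $\alpha\le\log n$. For the same $f$, Theorem 3.5 shows that Dasgupta's $O(\log n)$ bound for the exact rule (2) is tight as well.

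All our lower bounds are unconditional. They concern these top-down algorithms and are not hardness results for minimizing (1).

Section 2 proves the upper bound and Section 3 proves the lower bound. Section 4 derives the table, and Section 5 lists open questions. Appendix A states two classical facts about the hypercube, and Appendix B contains one deferred calculation.

The main question behind both bounds is how much weight RSC can cut near the top of its tree when $G$ has a cheap partition into parts of size at most $k$. With exact cuts it removes at most $O(\log k)$ times the weight of that partition, however large $n$ is (Lemma 2.3). Cube-connected cycles attain this factor for all $k\le\sqrt n$ at once. This is the source of the weights in $\Psi$.

## 2 Tight Analysis for Recursive Sparsest Cut

Fix a binary tree $T$. Sums over $A$ range over its non-singleton clusters. Let $s(A)$ be the size of the smaller child of $A$, and put

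$$y(A)=\sigma(A)\,s(A)\,(|A|-s(A)).$$

If $T$ is an $\alpha$-run, splitting $A$ costs at most $\alpha\,y(A)f(|A|)$.

Fix also an optimal tree. Let $m_e$ be the size of its smallest cluster containing the edge $e$, so that $OPT=\sum_e w_ef(m_e)$. Following [CC17], for an integer $t\ge1$ we consider the partition $OPT(t)$ of $V$ into the maximal optimal clusters of size at most $t$. It cuts exactly the edges with $m_e>t$. Let $c(t)$ be their total weight, and let $c_A(t)$ be the weight of those inside $A$.

We use two observations that are essentially in [CC17]. First, let $|A|=r$. If $D$ is the intersection of $A$ with a part of $OPT(t)$, then $w(D,A\setminus D)\ge\sigma(A)|D|(r-t)$. Summing over $D$ gives

$$c_A(t)\ge\tfrac12\,\sigma(A)\,r\,(r-t). \tag{3}$$

Second, for every vertex $v$ and every real $x>0$,

$$\sum_{A\ni v,\ x/2<|A|\le x}\frac{s(A)}{|A|}\le2 . \tag{4}$$

Indeed, these clusters form a chain. Passing from $A$ to its child containing $v$ discards at least $s(A)$ vertices, so the numerators sum to at most $x$.

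### 2.1 Sizes at which $f$ grows

The analysis in [CC17] applies (3) only at $t=r/2$. We use the levels up to $r$ as well, which removes the exponential loss for rapidly growing $f$.

**Claim 2.1.** *For a cluster $A$ of size $r$,*

$$y(A)f(r)\le 4\,\mathrm{steep}(r)\,\frac{s(A)}{r}\sum_{e\subseteq A,\ m_e>r/2}w_e\,f(\min\{m_e,r\}).$$

*Proof.* For $1\le t\le r$, let $h(t)=f(t)$ if $t>r/2$ and $h(t)=0$ otherwise. Then $h$ is nondecreasing and $h(1)=0$. The sum in the claim equals the left side below, and (3) gives

$$\sum_{t=1}^{r-1}\big(h(t+1)-h(t)\big)c_A(t)\ \ge\ \frac{\sigma(A)r}{2}\sum_{t=1}^{r-1}\big(h(t+1)-h(t)\big)(r-t)=\frac{\sigma(A)r}{2}\sum_{t=2}^r h(t).$$

Since $f$ is nondecreasing, $\sum_{t=2}^r h(t)\ge\frac12\sum_{t=2}^rf(t)$. So the sum in the claim is at least $\sigma(A)r^2f(r)/(4\,\mathrm{steep}(r))$. Now use $y(A)\le\sigma(A)s(A)r$. ∎

**Claim 2.2.** *Let $q\ge1$ be an integer. Let $\mathcal A$ be a family of clusters of $T$, each with $\mathrm{steep}(|A|)\le a$ and $\lambda(|A|)<q$. Then*

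$$\sum_{A\in\mathcal A}y(A)f(|A|)\le24\,a\,q\cdot OPT .$$

*Proof.* By Claim 2.1, it suffices to show that every edge $e$ satisfies

$$\sum_{A\in\mathcal A:\ e\subseteq A,\ |A|<2m_e}\frac{s(A)}{|A|}\,f(\min\{m_e,|A|\})\le6q\,f(m_e).$$

By (4), the clusters with $|A|>m_e$ contribute at most $2f(m_e)$.

Among the sizes of the remaining clusters, let $r_1\le m_e$ be the largest. Let $r_{i+1}$ be the largest one that is at most $r_i/2^q$, for as long as one exists. Since $q>\lambda(r_i)$, we have $f(r_{i+1})<f(r_i)/2$. Applying (4) $q$ times shows that the clusters with size in $(r_i/2^q,r_i]$ contribute at most $2qf(r_i)$. These ranges cover all the remaining clusters, which therefore contribute at most $4qf(r_1)\le4qf(m_e)$. ∎

### 2.2 Sizes at which $f$ is flat

When $\lambda(r)$ is large, Claim 2.2 charges the same edges on many scales. The next lemma limits the weight cut on all large scales together. Its last step is the familiar halving argument from the analysis of recursive partitioning (see, e.g., [KVV04]). Here we apply it to the parts of a competing partition.

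**Lemma 2.3.** *Suppose $V$ has a partition into parts of size at most $k$ that cuts total weight $c$. Then for every binary tree $T$,*

$$\sum_{A:\ |A|\ge2k}y(A)\le(1+4\log k)\,c .$$

*Proof.* Call an edge *external* if it joins two different parts. Let $b(v)$ be the weight of the external edges at $v$, and write $b(X)=\sum_{v\in X}b(v)$. Then $b(V)=2c$.

Fix a cluster $A$ of size $r\ge2k$ with children $B_1,B_2$. Let $z(A)$ be the weight of the external edges between $B_1$ and $B_2$. A *trace* is a nonempty intersection of $A$ with a part. For a trace $D$, let $P_D$ be the smaller of $D\cap B_1$ and $D\cap B_2$, with ties broken arbitrarily.

Move every $P_D$ to the opposite side of the cut $(B_1,B_2)$. This produces a pair $(S,A\setminus S)$ that splits no trace; one side may be empty. Every edge between $S$ and $A\setminus S$ is external. Such an edge either was already cut by $(B_1,B_2)$ or has an endpoint that moved. Hence

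$$\sigma(A)\,|S|\,(r-|S|)\le w(S,A\setminus S)\le z(A)+\sum_Db(P_D).$$

The sizes of $S$ and $B_1$ differ by at most $\sum_D|P_D|$, and $x\mapsto x(r-x)$ is $r$-Lipschitz on $[0,r]$. Therefore

$$y(A)\le z(A)+\sum_Db(P_D)+\sigma(A)\,r\sum_D|P_D| .$$

To bound the last term, use each trace as a cut of $A$. Since $|D|\le r/2$, we have $b(D)\ge w(D,A\setminus D)\ge\sigma(A)|D|r/2$. Writing $\theta_D=|P_D|/|D|\le1/2$, we obtain

$$y(A)\le z(A)+\sum_D\sum_{v\in D}b(v)\big(\mathbf 1[v\in P_D]+2\theta_D\big). \tag{5}$$

For $v\in D$, let $D'$ be the intersection of $D$ with the child of $A$ that contains $v$. We claim that the coefficient of $b(v)$ in (5) is at most $2\log(|D|/|D'|)$.

- If $v\in P_D$, the coefficient is at most 2, and $|D|/|D'|\ge2$.
- Otherwise it is $2\theta_D\le2\log\frac1{1-\theta_D}=2\log(|D|/|D'|)$.

Now sum (5) over $A$. The terms $z(A)$ add up to at most $c$. For each $v$, the logarithms telescope along the chain of clusters containing $v$, and their sum is at most $\log k$. The total is at most $c+2\,b(V)\log k$. ∎

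**Claim 2.4.** $\displaystyle\sum_{A:\ \lambda(|A|)\ge2}y(A)\,\Psi(|A|)\le10\cdot OPT$.

*Proof.* Put $\Delta_j=f(2^j)-f(2^{j-1})$ for $j\ge1$. Since $\sum_{l\ge j}\frac1{l(l+1)}=\frac1j$, we have $\Psi(2^i)=\sum_{j=1}^i\Delta_j/j$.

Suppose $\lambda(r)\ge2$, and let $2^i$ be the power of two in $(r/4,r/2]$. Then $f(r)\le2f(2^i)$. Comparing the sums that define $\Psi(r)$ and $\Psi(2^i)$ term by term gives

$$\Psi(r)\le2\Psi(2^i)=2\sum_{j\ge 1:\ 2^{j+1}\le r}\frac{\Delta_j}{j}.$$

Exchange the order of summation and apply Lemma 2.3 to each partition $OPT(2^j)$. The sum in the claim is at most

$$2\sum_{j\ge1}\frac{\Delta_j}{j}\sum_{A:\ |A|\ge2^{j+1}}y(A)\ \le\ 2\sum_{j\ge1}\frac{1+4j}{j}\,\Delta_j\,c(2^j)\ \le\ 10\sum_ew_e\sum_{j\ge1:\ 2^j<m_e}\Delta_j .$$

The innermost sum is at most $f(m_e)$. ∎

**Theorem 2.5.** $R_f(n,\alpha)\le227\,\Gamma$.

*Proof.* Let $T$ be an $\alpha$-run. The splits of clusters with $f(|A|)\le\Gamma f(2)$ cost at most $\Gamma f(2)\,w(E)\le\Gamma\cdot OPT$ in total.

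Put $\kappa=\Gamma/\alpha$. By the definition of $\Gamma$, every other cluster has a size $r$ with $\mathrm{steep}(r)\le\kappa$ and $\mathrm{flat}(r)\le\kappa$. If such a cluster exists then $\kappa\ge1$, because $\mathrm{steep}(r)\ge1$. We divide these clusters into three groups and bound $\sum y(A)f(|A|)$ on each.

- **$\lambda(r)=0$.** Claim 2.2 with $a=\kappa$ and $q=1$ gives $24\kappa\cdot OPT$.
- **$1\le\lambda(r)\le\kappa$.** Here $f(t)\ge f(r)/2$ for $t>r/2$, so $\mathrm{steep}(r)\le4$. Claim 2.2 with $a=4$ and $q=\lfloor\kappa\rfloor+1\le2\kappa$ gives $192\kappa\cdot OPT$.
- **$\lambda(r)>\kappa$.** Here $\lambda(r)\ge2$, and $\mathrm{flat}(r)\le\kappa$ forces $f(r)\le\kappa\Psi(r)$. Claim 2.4 gives $10\kappa\cdot OPT$.

The splits in the three groups cost at most $\alpha\cdot226\kappa\cdot OPT=226\,\Gamma\cdot OPT$. ∎

## 3 Lower Bounds and Cube-Connected Cycles

We give one example for each of the two quantities in Theorem 1.1.

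### 3.1 Steep cost functions

When $f$ is steep, it is better to shrink a cluster gradually than to bisect it.

**Claim 3.1.** *For every $r\ge2$ and $\alpha\ge1$, some graph on $r$ vertices has an $\alpha$-run of ratio at least $\frac1{50}\min\{\alpha\,\mathrm{steep}(r),\,f(r)/f(2)\}$. For $\alpha=1$, this holds for every run on that graph.*

*Proof.* Split the vertices of a complete graph into two sides, of sizes $\ell=\lfloor r/2\rfloor$ and $r-\ell$. Give weight 2 to edges within a side and weight 1 to edges across. Then add $(\alpha-1)(r-\ell)$ to each edge of a matching of size $\ell$ between the sides.

Every cut has sparsity at least 1, and the cut between the two sides has sparsity $\alpha$. For $\alpha=1$ it is the unique sparsest cut. A run that starts with it costs at least $\alpha\ell(r-\ell)f(r)\ge\alpha r^2f(r)/5$.

A competing tree removes the matched pairs one at a time. Each removal cuts weight at most $4r$, and the removals occur at distinct cluster sizes. The matching has total weight at most $\alpha r^2/4$ and is cut in clusters of size 2. Thus

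$$OPT\le4r\sum_{t=2}^rf(t)+\frac{\alpha r^2}{4}f(2),$$

and the claim follows by dividing. ∎

### 3.2 Sparse cuts in lamplighter graphs

A *base graph* $H$ on a set $U$ of $M$ vertices consists of the following:

- a cycle $v_1,\dots,v_K$ with $K\ge4$, whose edges have weight 3;
- possibly some pendant vertices, each joined to one cycle vertex by an edge of weight greater than $2/M$.

For $I\subseteq[K]=\{1,\dots,K\}$, the graph $H\wr I$ has vertex set $\{0,1\}^I\times U$. Each *fiber* $\{x\}\times U$ carries a copy of $H$. For each $i\in I$, a *lamp edge* of weight 1 joins $(x,v_i)$ to $(x\oplus e_i,v_i)$. With no pendant vertices and $I=[K]$, this is the weighted cube-connected cycles graph, which we denote by $CCC_K$.

Let $d=|I|$. For $i\in I$, the *coordinate cut* $i$ separates $x_i=0$ from $x_i=1$. It is a bisection of weight $2^{d-1}$, and it leaves two copies of $H\wr(I\setminus\{i\})$. To show that these cuts are optimal we use the function

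$$J(\mu)=\min\{2\mu,\ 1/2,\ 2(1-\mu)\},\qquad 0\le\mu\le1 .$$

It is 2-Lipschitz, vanishes at 0 and 1, and satisfies (see Appendix B)

$$J\Big(\frac{a+b}2\Big)\le\frac{J(a)+J(b)}2+\frac{|a-b|}2 . \tag{6}$$

The next proof is a two-point induction in the style of Bobkov [Bob97]. The difference is that we change the function at each step, as we move along the cycle.

**Lemma 3.2.** *Let $S$ contain a fraction $\mu$ of the vertices of $H\wr I$. Then the cut defined by $S$ has weight at least $2^dJ(\mu)$. The inequality is strict if $S$ splits a fiber.*

*Proof.* Let $S_x=\{u:(x,u)\in S\}$ and $g_i(x)=\mathbf 1[v_i\in S_x]$. Expectations are over a uniform $x\in\{0,1\}^I$. Let $L_i$ be the number of cut lamp edges in direction $i$. Let $\mathsf A_i$ be the operator that averages a function over coordinate $i$. For $i\notin I$, we take $L_i=0$ and let $\mathsf A_i$ be the identity. Define

$$\Phi_i(g)=\mathbb E\,J(\mathsf A_1\cdots\mathsf A_i\,g),\qquad 0\le i\le K .$$

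For $i\in I$, apply (6) to the values of $\mathsf A_1\cdots\mathsf A_{i-1}g_i$ at $x$ and $x\oplus e_i$. Averaging does not increase the $L_1$ norm, so

$$\Phi_i(g_i)\le\Phi_{i-1}(g_i)+\tfrac12\,\mathbb E\,|g_i(x)-g_i(x\oplus e_i)|=\Phi_{i-1}(g_i)+2^{-d}L_i .$$

The resulting inequality also holds trivially for $i\notin I$. Since $J$ is 2-Lipschitz, for $i<K$ we have

$$\Phi_i(g_{i+1})\le\Phi_i(g_i)+2\,\mathbb E\,|g_{i+1}-g_i| .$$

Chain these inequalities from $\Phi_0(g_1)=0$ to $\Phi_K(g_K)=J(\mathbb Eg_K)$. Then use the Lipschitz property once more, with $\mu=\mathbb E|S_x|/M$. This gives

$$J(\mu)\le2^{-d}\sum_iL_i+\mathbb E\,\tau(x),\qquad \tau(x)=2\sum_{i<K}|g_{i+1}(x)-g_i(x)|+2\,\Big|g_K(x)-\frac{|S_x|}{M}\Big| .$$

It remains to compare $\tau(x)$ with the weight cut in the fiber of $x$. The last absolute value is the fraction of $U$ that lies on the opposite side from $v_K$, so it is less than 1. There are three cases.

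- If the fiber is not split, then $\tau(x)=0$.
- If $q>0$ of its cycle edges are cut, then $q\ge2$ and $\tau(x)<2q+2\le3q$.
- If no cycle edge and $u>0$ pendant edges are cut, then $\tau(x)=2u/M$, which is less than their weight.

So $\tau(x)$ is at most the weight cut in the fiber, and strictly less if the fiber is split. ∎

**Claim 3.3.** *Let $I\ne\emptyset$. In $H\wr I$, the optimal cuts for each of the following criteria are exactly the coordinate cuts: sparsest cut, minimum bisection, minimum cut with at least a third of the vertices on each side, and rule (2).*

*Proof.* Consider a cut whose smaller side has density $\mu\in[1/3,1/2]$. By Lemma 3.2, its weight is at least $2^{d-1}$. If equality holds, it splits no fiber, so it corresponds to a cut of the hypercube $\{0,1\}^I$ with $2^{d-1}$ edges. Since $\mu\log(1/\mu)>1/2$ for $1/4<\mu<1/2$, Fact A.1 forces $\mu=1/2$. By Fact A.2 it is then a coordinate cut.

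This settles the second and third criteria. It also settles rule (2), whose denominator is largest at a bisection.

Finally, $J(\mu)\ge2\mu(1-\mu)$, with equality for $0<\mu<1$ only at $\mu=1/2$. By Lemma 3.2, every cut that is not a bisection has larger sparsity than a coordinate cut. So the sparsest cuts are the minimum bisections. ∎

### 3.3 Flat cost functions

By Claim 3.3, the top-down rules cut every lamp edge before any cycle edge. A good tree cuts the cycles first, after which the graph falls apart with its lamp edges intact.

**Claim 3.4.** *Let $K$ be a power of two. Suppose the pendant vertices of $H$ are vertices $z_1,\dots,z_K$, with $z_i$ joined to $v_i$ by weight $\beta$, together with "light" vertices whose edges have total weight at most 4. Either kind may be absent, and we take $\beta=0$ if the $z_i$ are absent. If $H\wr[K]$ has at most $r$ vertices, then*

$$OPT\le2^K\big(7f(r)+12K\,\Psi(r)+\beta Kf(2)\big).$$

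*Proof.* For a dyadic interval $Q\subseteq[K]$ of length $\ell$ and a string $\xi\in\{0,1\}^{[K]\setminus Q}$, let

$$C(Q,\xi)=\{(x,u):\ x\text{ agrees with }\xi\text{ outside }Q,\ \ u\in\{v_i,z_i:i\in Q\}\}.$$

This set has at most $2\ell\,2^\ell\le4^\ell$ vertices. Any two such sets are nested or disjoint. Together with the pairs $\{(x,v_i),(x,z_i)\}$, the singletons and the whole vertex set, they form a hierarchy. We count its cost per fiber.

- The light edges and the edge $v_Kv_1$ cost at most $7f(r)$.
- The edges $v_iz_i$ cost $\beta Kf(2)$.
- There are $K/2$ lamp edges per fiber. Each lies in a set $C(\{i\},\xi)$ and costs at most $f(4)$.
- For $\ell=2,4,\dots,K$, there are $K/\ell$ indices $i<K$ such that the smallest dyadic interval containing $i$ and $i+1$ has length $\ell$. Each such edge $v_iv_{i+1}$ costs at most $3f(\min\{4^\ell,r\})$.

The last two items cost at most $3K\sum_\ell f(\min\{4^\ell,r\})/\ell$, where $\ell=1,2,4,\dots,K$. We have

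$$\sum_{j=2\ell}^{4\ell-1}\frac1{j(j+1)}=\frac1{4\ell}.$$

These ranges of $j$ are disjoint, and $2^j\ge4^\ell$ on the range belonging to $\ell$. Hence the sum over $\ell$ is at most $4\Psi(r)$. ∎

**Theorem 3.5.** *Let $K\ge4$ be a power of two and let $n=K2^K$. Let $T$ be any tree obtained on $CCC_K$ by recursively taking optimal cuts for a criterion in Claim 3.3. Then*

$$\frac{\mathrm{cost}_f(T)}{OPT}\ge\frac{f(\sqrt n)}{104\,\Psi(n)} .$$

*This is $\Omega(\log n/\log\log n)$ for logarithmic $f$, and $\Omega(\log n)$ for $f(x)=\log^2(1+x)$.*

*Proof.* By Claim 3.3, the first $K$ levels of $T$ consist of coordinate cuts. For each $d=K,\dots,1$, one level cuts total weight $2^{K-1}$ inside clusters of size $K2^d$. This size is at least $\sqrt n$ when $d\ge K/2$. So $\mathrm{cost}_f(T)\ge nf(\sqrt n)/4$.

Since $n\le2^{2K}$, we have $\Psi(n)\ge f(n)/(2K)$. Claim 3.4 then gives $OPT\le26\,n\Psi(n)$. The two special cases follow from (7) in Section 4. ∎

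**Remark 1.** Every vertex of $CCC_K$ has three neighbors and weighted degree 7. The bound $\Omega(\log n/\log\log n)$ therefore also holds when these heuristics are used to minimize structural entropy.

For general $f$ and $\alpha$ we use the pendant vertices. The light ones move the cluster sizes into a range where $f$ is nearly constant. The vertices $z_i$ give an approximate cut subroutine extra weight to cut in every round.

**Claim 3.6.** *If $\lambda(r)\ge16$ and $\alpha\ge1$, some graph on at most $r$ vertices has an $\alpha$-run of ratio at least $\frac1{1344}\min\{\alpha\,\mathrm{flat}(r),\,f(r)/f(2)\}$. For $\alpha=1$, this holds for every run on that graph.*

*Proof.* Let $K\ge4$ be the power of two in $(\lambda(r)/8,\lambda(r)/4]$, and let $M=\lfloor r/2^K\rfloor$. Since $r\ge2^{\lambda(r)}$, we have $M\ge2^{3K}\ge4K$.

Let $H$ consist of the cycle, the vertices $z_1,\dots,z_K$ with $\beta=\alpha/4$, and $M-2K$ light vertices joined to $v_1$ by weight $4/M$. Deleting some of the $z_i$ leaves at least $3M/4$ vertices, and all pendant weights exceed $8/(3M)$. So $H$ remains a base graph after such deletions. Our example is $H\wr[K]$.

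We describe $K$ rounds, each of which cuts total weight at least $\alpha2^K/4$.

If $\alpha<2$, take any run with exact sparsest cuts. By Claim 3.3, each of its first $K$ levels cuts weight $2^{K-1}\ge\alpha2^K/4$.

If $\alpha\ge2$, round $i$ starts with $2^{i-1}$ clusters. Each is a copy of $(H-\{z_1,\dots,z_{i-1}\})\wr\{i,\dots,K\}$, with $d=K-i+1$ coordinates. In each cluster take coordinate cut $i$, and move every vertex $(x,z_i)$ to the opposite side. The result is still a bisection, and its weight is

$$2^{d-1}+2^d\beta=(1+\alpha/2)\,2^{d-1}\le\alpha\,2^{d-1}.$$

By Claim 3.3 it is an $\alpha$-approximate sparsest cut. Each side consists of a cluster of the form required for round $i+1$ and some isolated vertices. We split off the isolated vertices by a cut of sparsity zero. The round cuts total weight at least $2^{i-1}2^d\beta=\alpha2^K/4$.

In both cases, the clusters bisected in these rounds have at least $2(M-K)\ge r/2^K$ vertices. Since $K\le\lambda(r)$, each unit of weight cut in them pays at least $f(r)/2$. The run thus costs at least $\alpha K2^Kf(r)/8$. By Claim 3.4, its ratio is at least

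$$\frac{\alpha Kf(r)/8}{7f(r)+12K\Psi(r)+\alpha Kf(2)/4}\ \ge\ \frac13\min\Big\{\frac{\alpha K}{56},\ \frac{\alpha f(r)}{96\,\Psi(r)},\ \frac{f(r)}{2f(2)}\Big\}.$$

The claim follows from $K>\lambda(r)/8$. ∎

*Proof of Theorem 1.1.* The upper bound is Theorem 2.5. For the lower bound, let $r$ attain the maximum in the definition of $\Gamma$. If $\mathrm{flat}(r)\le16\,\mathrm{steep}(r)$, Claim 3.1 gives ratio at least $\Gamma/800$. Otherwise $\lambda(r)\ge\mathrm{flat}(r)>16$, and Claim 3.6 gives ratio at least $\Gamma/1344$. For $\alpha=1$, both claims apply to every run. ∎

## 4 The Ratio for Specific Cost Functions

We first record some general consequences. Both $\mathrm{steep}(r)$ and $\mathrm{flat}(r)$ are at most $2f(r)/f(2)$. So for exact cuts Theorem 1.1 reads

$$R_f(n,1)=\Theta\Big(\max_{2\le r\le n}\big(\mathrm{steep}(r)+\mathrm{flat}(r)\big)\Big).$$

In particular, exact RSC is a constant-factor approximation for $f$ if and only if both quantities are bounded.

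Since $\mathrm{steep}(r)\le r$ and $\lambda(r)\le\log r$, we have $R_f(n,\alpha)=O(\alpha n)$ for every $f$. If the values $f(2),f(3),\dots$ come from a nonnegative concave function on $[0,\infty)$, then $\mathrm{steep}(r)\le4$ and $R_f(n,\alpha)=O(\alpha\log n)$. In both classes $c_f$ can be arbitrarily large for a fixed $n$.

We now verify the table of Section 1.2.

**Logarithms.** Let $f(x)$ be $\log^a x$ or $\log^a(1+x)$, with $a\in\{1,2\}$. Then $\mathrm{steep}(r)=\Theta(1)$. For large $r$, we have $\lambda(r)=\Theta(\log r)$ and

$$\Psi(r)=\Theta\Big(\sum_{j\le\log r}j^{a-2}+\log^{a-1}r\Big)=\begin{cases}\Theta(\log\log r),&a=1,\\ \Theta(\log r),&a=2.\end{cases} \tag{7}$$

So $\mathrm{flat}(r)$ is $\Theta(\log r/\log\log r)$ for $a=1$ and $\Theta(\log r)$ for $a=2$. Also $f(r)/f(2)=\Theta(\log^a r)$. This gives the first two rows.

**Powers with $p\le1$.** Here $1\le\mathrm{steep}(r)\le4$ and $\lambda(r)\le1/p$. For large $r$ we have $\lambda(r)\ge1/p-2$. Both $f(r)/\Psi(r)$ and $f(r)/f(2)$ tend to infinity. Hence $\Gamma=\Theta(\alpha/p)$ for large $n$.

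**Powers with $p\ge1$.** Here $\lambda(r)\le1$. Comparison with an integral gives $\sum_{t=2}^rt^p=\Theta(r^p+r^{p+1}/p)$, so $\mathrm{steep}(r)=\Theta(\min\{p,r\})$. Hence $\Gamma=\Theta(\alpha p)$ for large $n$.

**The exponential.** For $f(x)=2^x-1$ we have $\lambda(r)=0$ and $\mathrm{steep}(r)=\Theta(r)$. Hence $\Gamma=\Theta(\min\{\alpha n,2^n\})$. This confirms the suggestion in [CC17, Remark 1] that RSC is unsuitable for exponential costs, although the loss with exact cuts is only linear in $n$.

## 5 Conclusion and Further Research

Up to absolute constants, two examples account for the worst case of RSC under every generalized cost. A nearly uniform clique handles steep functions, and a lamplighter graph handles flat ones. Any asymptotically better guarantee needs a different algorithm, a restricted class of inputs, or more information about the cut subroutine than its approximation ratio.

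We leave three questions open.

1. What is the integrality gap of the semidefinite relaxation in [CC17] as a function of $f$? Their bound involves a parameter similar to $c_f$, and our examples do not determine the gap.
2. Is there a formula like Theorem 1.1 for unweighted graphs? Our general construction uses weights that depend on $r$ and $\alpha$.
3. Does exact RSC have a bounded ratio for the logarithmic cost on planar graphs?

## A Preliminaries

The proofs use only the following two outside results.

**Fact A.1** (edge-isoperimetric inequality; [Har64], see also [O'D14, Chapter 2]). *A subset of $\{0,1\}^d$ of density $\mu>0$ has at least $2^d\mu\log(1/\mu)$ boundary edges.*

**Fact A.2** (equality in the Poincaré inequality; see [O'D14, Chapter 2]). *A subset of $\{0,1\}^d$ of density $1/2$ with exactly $2^{d-1}$ boundary edges has the form $\{x:x_i=b\}$.*

For the second fact, note that the $\pm1$ indicator of such a set has mean zero and total influence 1. All its Fourier weight is therefore on degree 1, and a Boolean function of degree 1 depends on a single coordinate.

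## B Omitted Proofs

*Proof of (6).* On $[0,1]$ we have $J(\mu)=1-|\mu-\frac14|-|\mu-\frac34|$. Put $m=(a+b)/2$ and $h=|a-b|/2\le1/2$. For every real $c$,

$$\frac{|a-c|+|b-c|}{2}-|m-c|=\max\{0,\ h-|m-c|\}.$$

Hence

$$J(m)-\frac{J(a)+J(b)}2=\max\{0,\ h-|m-\tfrac14|\}+\max\{0,\ h-|m-\tfrac34|\}.$$

If at most one term on the right is positive, the sum is at most $h$. If both are positive, it is at most $2h-\frac12\le h$. ∎
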